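# Attouch–Wets Convergence and ε-Subgradients: the Error ε Is Optimal

Claude

*Autonomous unpublished manuscript*

A. Verona and M. E. Verona characterized Attouch–Wets convergence of convex functions by the approximation, up to an error ε, of the triples $(x,f(x),x^*)$ in which $x^*$ is an ε-subgradient. They asked whether the error can be replaced by 0. We show that it can if and only if the space is finite dimensional, and that the error ε is attained in every infinite dimensional normed space. For each limit function we compute the worst error and determine the values of ε for which it vanishes.

*Keywords:* convex function, ε-subdifferential, Attouch–Wets convergence, limited set.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46N10, 46B20.

## 1. Introduction

For a proper, lower semicontinuous, convex function $f$ on a normed space $X$, let $\Delta_\varepsilon(f)$ be the set of triples $(x,f(x),x^*)$ with $x^*\in\partial_\varepsilon f(x)$. Beer and Théra [4] proved that, in a Banach space, $f_n$ converges to $f$ in the sense of Attouch and Wets [1] exactly when bounded parts of $\Delta_0(f)$ are uniformly approximated by $\Delta_0(f_n)$. Verona and Verona [11, Theorem 4.3] removed completeness at the price of an error term. In any normed space, the convergence is equivalent to

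$$\limsup_{n\to\infty} e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\le\varepsilon\quad\text{for all }\varepsilon,\rho>0, \tag{1}$$

where $e_\rho$ is the excess truncated at radius $\rho$. They asked whether (1) can be replaced by

$$\lim_{n\to\infty} e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))=0\quad\text{for all }\varepsilon,\rho>0. \tag{2}$$

Their results show that no error occurs for a single triple, or when the middle coordinate is deleted [11, Theorems 3.7 and 4.4]. Borwein and Vanderwerff [6] studied the related problem of when Attouch–Wets convergence is uniform on bounded sets. We know of no earlier answer to the question itself.

We prove that the answer is positive exactly in finite dimensions. In every infinite dimensional space, one sequence gives equality in (1) for all $\varepsilon>0$ and $\rho\ge5\varepsilon$, and (2) does not describe convergence in any metric (Section 4). Thus the error persists even in Hilbert space.

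We also solve the problem for each individual limit $f$. Section 3 exhibits a worst approximating sequence and computes its error. Section 5 shows that the error vanishes for all sequences if and only if $\varepsilon\le\varepsilon_0(f)$, a threshold defined without subgradients. In infinite dimensions this threshold can be any number in $[0,\infty]$, but for real-valued $f$ it is $0$ or $\infty$.

## 2. Notation and preliminary results

We follow the notation of [11]. The closed unit balls of the real normed space $X$ and of its dual are $B$ and $B^*$, and products carry the box norm. The proper, lower semicontinuous, convex functions on $X$ form the set $\Gamma(X)$. Such a function is continuous on every segment contained in its domain. We put

$$d_f(x,x^*)=f(x)+f^*(x^*)-\langle x^*,x\rangle,\qquad \partial_\varepsilon f=\{(x,x^*);\ d_f(x,x^*)\le\varepsilon\}.$$

We write $\operatorname{gph}f=\{(x,f(x));\ x\in\operatorname{dom}f\}$ and $[f\le t]=\{x;\ f(x)\le t\}$, and $I_C$ is the indicator function of $C$.

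The excess of $A$ over $C$ is $e(A,C)=\sup_{a\in A}d(a,C)$, with $e(\emptyset,C)=0$. Restricting $a$ to norm at most $\rho$ gives $e_\rho(A,C)$, and $\operatorname{haus}_\rho(A,C)=\max\{e_\rho(A,C),e_\rho(C,A)\}$. The notation $f_n\to f$ always means that $f_n,f\in\Gamma(X)$ and $\operatorname{haus}_\rho(\operatorname{epi}f_n,\operatorname{epi}f)\to0$ for every $\rho$. By a theorem of Beer [3], $f_n\to f$ implies $f_n^*\to f^*$.

We need two consequences of the separation theorem. For $x\in\operatorname{dom}f$ and $\delta,\lambda>0$,

$$\partial_\delta f(x)\cap\lambda B^*\ne\emptyset\iff f(z)\ge f(x)-\delta-\lambda\|z-x\|\ \text{ for all }z. \tag{3}$$

If $C$ is closed and convex, $w\notin C$ and $\sigma>0$, then

$$e(w+\sigma B,C)\ge\sigma. \tag{4}$$

For $\varepsilon,\eta>0$ let $\omega(\varepsilon,\eta)=\eta/\sqrt{\varepsilon+\eta}$, so that $\omega(\varepsilon,\eta)\le\sqrt\eta$. The next lemma refines the Brøndsted–Rockafellar type result of [10]. For fixed $\varepsilon$ its bound is linear in $\eta$, like the estimates for ε-subdifferentials in [2] and [9].

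**Lemma 2.1.** *Let $f\in\Gamma(X)$, $\varepsilon,\eta>0$, $\omega=\omega(\varepsilon,\eta)$ and $(x,x^*)\in\partial_{\varepsilon+\eta}f$. There is $(y,y^*)\in\partial_\varepsilon f$ with*

$$\|y-x\|\le\sqrt2\,\omega,\qquad\|y^*-x^*\|\le\sqrt2\,\omega,\qquad|f(y)-f(x)|\le\eta+\sqrt2\,\omega\|x^*\|.$$

**Proof.** The same statement with $\sqrt\eta$ in place of $\sqrt2\,\omega$ is the case $\lambda=\sqrt\eta$ of [11, Proposition 2.1], proved in [10]. This settles the case $\eta\ge\varepsilon$.

Let $\eta<\varepsilon$. We may assume that $D=d_f(x,x^*)>\varepsilon$. Put $\varphi=d_f(\cdot,x^*)\ge0$, $\lambda=\sqrt{D/2}$ and $\tau=2(D-\varepsilon)/D$. Then $0<\tau<1$ and $\tau\lambda\le\sqrt2\,\omega$.

Suppose that $\varphi(z)+\lambda\|z-x\|<D/2$ for some $z$. Then $\|z-x\|<\lambda$ and $\varphi(x+\tau(z-x))\le\varepsilon$. Hence $\varphi(y)=\varepsilon$ for some $y$ with $\|y-x\|\le\tau\lambda$, and $(y,x^*)$ has the required properties.

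Otherwise (3), applied to $\varphi$, gives $u^*\in\lambda B^*$ with $d_f(x,x^*+u^*)\le D/2$. By convexity in the second variable, we can take $(y,y^*)=(x,x^*+\tau u^*)$. □

The proof of the next lemma follows that of [11, Lemma 4.1].

**Lemma 2.2.** *Let $\rho\ge2$, $0<\varepsilon\le\rho$, $0<\eta\le1$, and let $f,g\in\Gamma(X)$ satisfy*

$$e_\rho(\operatorname{epi}f,\operatorname{epi}g)<\eta,\qquad e_{2\rho^2}(\operatorname{epi}f^*,\operatorname{epi}g^*)<\eta. \tag{5}$$

*Let $a=(x,f(x),x^*)\in\Delta_\varepsilon(f)$ with $\|a\|\le\rho$. There are points $y$ with $\|y-x\|\le\eta$ and $g(y)\le f(x)+\eta$, and each of them satisfies*

(a) $g(y)\ge f(x)-\varepsilon-3\rho\eta$;

(b) $d(a,\Delta_\varepsilon(g))\le|g(y)-f(x)|+13\rho^2\omega(\varepsilon,\eta)$.

**Proof.** The existence of $y$ follows from (5). Since $|f^*(x^*)|\le2\rho^2$, there is also $y^*$ with $\|y^*-x^*\|\le\eta$ and $g^*(y^*)\le f^*(x^*)+\eta$. Then

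$$0\le d_g(y,y^*)\le\varepsilon+g(y)-f(x)+3\rho\eta\le\varepsilon+4\rho\eta,$$

which gives (a).

Write $\omega=\omega(\varepsilon,\eta)$ and note that $\omega(\varepsilon,4\rho\eta)\le4\rho\omega$ and $\eta\le\rho\omega$. Lemma 2.1 gives $(z,z^*)\in\partial_\varepsilon g$ within $6\rho\omega$ of $(y,y^*)$ such that

$$|g(z)-g(y)|\le4\rho\eta+6\rho(\rho+1)\omega\le13\rho^2\omega.$$

This proves (b). □

Let $P$ denote the projection $(x,t,x^*)\mapsto(x,t)$.

**Corollary 2.3.** *Let $f_n\to f$, $\varepsilon>0$, and let $A\subseteq\Delta_\varepsilon(f)$ be bounded.*

(a) *$e(A,\Delta_\varepsilon(f_n))\to0$ if and only if $e(PA,\operatorname{gph}f_n)\to0$.*

(b) *If $\delta,\lambda>0$ and $\partial_\delta f(x)\cap\lambda B^*\neq\emptyset$ for every $(x,t,x^*)\in A$, then $\limsup_n e(A,\Delta_\varepsilon(f_n))\le\delta$.*

**Proof.** Fix a large $\rho$, and choose $\eta_n\to0$ so that (5) holds with $g=f_n$ and $\eta=\eta_n$.

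For the nontrivial half of (a), we can also arrange that $\eta_n>e(PA,\operatorname{gph}f_n)$. Then $y$ in Lemma 2.2(b) can be chosen with $|f_n(y)-f(x)|\le\eta_n$.

For (b), Lemma 2.2(a) with $\delta$ in place of $\varepsilon$ gives $|f_n(y)-f(x)|\le\delta+3\rho\eta_n$. Now apply Lemma 2.2(b). □

## 3. The worst approximation of a convex function

By Corollary 2.3, an error can arise only where the graph of $f$ is very steep. In this section we construct approximations that remove these parts of the graph, and prove that no other sequence has a larger error.

Fix $f\in\Gamma(X)$. For $s,\lambda>0$ put

$$m_s(x)=\inf\{f(z);\ \|z-x\|\le s\},\qquad S_\lambda=\{x;\ \partial_{1/\lambda}f(x)\cap\lambda B^*\ne\emptyset\}.$$

Let $\Delta^\lambda_\varepsilon(f)$ consist of the triples in $\Delta_\varepsilon(f)$ whose first coordinate lies in $S_\lambda$. For $n$ so large that $K_n=nB\cap[f\le n]$ is nonempty, define

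$$\hat f_n=m_{1/n}+I_{K_n}.$$

**Lemma 3.1.** *The function $\hat f_n$ is continuous on $K_n$, and $\hat f_n\to f$. Moreover, there are numbers $\lambda_n$ with the following property: for $\lambda\ge\lambda_n$ and $x\in K_n$, some $z\in S_\lambda$ satisfies $\|z-x\|\le1/n$ and $|f(z)-\hat f_n(x)|\le1/n$.*

**Proof.** The function $h=m_{1/n}$ is convex. Since $f$ has a continuous affine minorant, so does $h$, and $h\ge-c_n$ on $nB$ for some $c_n\ge0$. Also $h\le n$ on $K_n+\frac1nB$. Therefore $h$ is continuous at each $x\in K_n$ and has there a subgradient $u^*$ of norm at most $\lambda_n=n(n+c_n)$. In particular $\hat f_n\in\Gamma(X)$.

Given $\lambda\ge\lambda_n$, choose $z$ with $\|z-x\|\le1/n$ and $f(z)\le h(x)+1/\lambda$. For every $w$,

$$f(w)\ge h(w+x-z)\ge h(x)+\langle u^*,w-z\rangle\ge f(z)-1/\lambda+\langle u^*,w-z\rangle .$$

Thus $z\in S_\lambda$, and the last assertion holds. It implies $e(\operatorname{epi}\hat f_n,\operatorname{epi}f)\le1/n$. Finally $e_n(\operatorname{epi}f,\operatorname{epi}\hat f_n)=0$, because $\hat f_n\le f$ on $K_n$. □

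**Theorem 3.2.** *Let $f\in\Gamma(X)$, $\varepsilon>0$, and let $A\subseteq\Delta_\varepsilon(f)$ be bounded. For every sequence $f_n\to f$,*

$$\limsup_{n\to\infty}e(A,\Delta_\varepsilon(f_n))\le\lim_{n\to\infty}e(A,\Delta_\varepsilon(\hat f_n))=\lim_{\lambda\to\infty}e(A,\Delta_\varepsilon^\lambda(f)).$$

*In particular, both limits exist.*

**Proof.** Let $c>e(A,\Delta^\lambda_\varepsilon(f))$. Apply Corollary 2.3(b) to the set of points of $\Delta^\lambda_\varepsilon(f)$ within distance $c$ of $A$. It gives $\limsup_n e(A,\Delta_\varepsilon(f_n))\le c+1/\lambda$. Hence

$$\limsup_n e(A,\Delta_\varepsilon(f_n))\le\liminf_\lambda e(A,\Delta^\lambda_\varepsilon(f)). \tag{6}$$

Next we show that, for each $\rho$,

$$\gamma_n=\sup_{\lambda\ge\lambda_n}e_\rho(\Delta_\varepsilon(\hat f_n),\Delta_\varepsilon^\lambda(f))\to0. \tag{7}$$

Let $0<\delta<\varepsilon$, and let $b\in\Delta_\varepsilon(\hat f_n)$ with $\|b\|\le\rho$. By Lemma 2.1, some triple $(x,\hat f_n(x),x^*)\in\Delta_{\varepsilon-\delta}(\hat f_n)$ lies within $\kappa=\delta+(1+\rho)\sqrt{2\delta}$ of $b$. These triples, and hence the numbers $\hat f_n^*(x^*)$, are bounded independently of $n$ and $b$. Since $\hat f_n^*\to f^*$, there is $z^*$ with

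$$\|z^*-x^*\|\le\eta_n,\qquad f^*(z^*)\le\hat f_n^*(x^*)+\eta_n,$$

where $\eta_n\to0$ does not depend on $b$.

Take $z\in S_\lambda$ from Lemma 3.1. Then $d_f(z,z^*)\le\varepsilon-\delta+o(1)$, uniformly in $b$ and in $\lambda\ge\lambda_n$. For large $n$ we thus have $(z,f(z),z^*)\in\Delta^\lambda_\varepsilon(f)$, so $\limsup\gamma_n\le\kappa$. Letting $\delta\to0$ proves (7).

Now let $c>\liminf_n e(A,\Delta_\varepsilon(\hat f_n))$, and take $\rho>c+\sup_{a\in A}\|a\|$. For infinitely many $n$ we get $e(A,\Delta_\varepsilon^\lambda(f))\le c+\gamma_n$ whenever $\lambda\ge\lambda_n$. Therefore

$$\limsup_\lambda e(A,\Delta_\varepsilon^\lambda(f))\le\liminf_n e(A,\Delta_\varepsilon(\hat f_n)).$$

Together with (6), applied to both $f_n$ and $\hat f_n$, this proves the theorem. □

It is essential that the approximating functions may take the value $+\infty$.

**Proposition 3.3.** *If $f_n\to f$ and every $f_n$ is real-valued, then (2) holds.*

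**Proof.** Let $0<\delta\le1$, and let $n$ satisfy $\operatorname{haus}_{\rho+1}(\operatorname{epi}f,\operatorname{epi}f_n)<\delta/2$. Take $w\in\operatorname{gph}f$ with $\|w\|\le\rho$. The closed ball $W$ with center $w$ and radius $\delta$ meets $\operatorname{epi}f_n$.

By (4), applied to $w-(0,\delta/4)$, the ball $W$ also contains a point at distance greater than $\delta/2$ from $\operatorname{epi}f$. This point is outside $\operatorname{epi}f_n$. Since $f_n$ is continuous on segments, $W$ meets $\operatorname{gph}f_n$. Apply Corollary 2.3(a). □

## 4. Optimality of the error ε

Under (5), and for $\rho>\max\{2,\varepsilon\}$ and $\eta<1/4$, Lemma 4.1 of [11] bounds $e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(g))$ by $\varepsilon+6\rho^2\sqrt\eta$. We first find the true order of this estimate, in which both functions may vary. We then turn to (1) and (2), where the limit is fixed and the dimension matters.

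**Proposition 4.1.** *Let $X\ne\{0\}$, $\rho\ge2$ and $0<\varepsilon,\eta\le1$. The supremum $M$ of $e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(g))$ over all pairs satisfying (5) obeys*

$$\max\Big\{\varepsilon,\frac{\eta}{2\sqrt{\varepsilon+\eta}}\Big\}\le M\le\varepsilon+\frac{16\rho^2\eta}{\sqrt{\varepsilon+\eta}}.$$

*For fixed $\rho$, the infimum of $M$ over $\varepsilon$ is therefore of order $\eta^{2/3}$.*

**Proof.** The upper bound follows from Lemma 2.2. For the lower bound we may take $X=\mathbb R$, and then compose with a functional of norm one that attains its norm. Let $g=I_{[0,\infty)}$.

If $f(x)=\max\{0,-kx\}$ with $k$ large, then (5) holds. The triple $(-\varepsilon/k,\varepsilon,0)\in\Delta_\varepsilon(f)$ is at distance at least $\varepsilon$ from $\Delta_\varepsilon(g)$.

Next let $0<\theta<\eta$, $s=\sqrt{\varepsilon+\theta}$ and $f(x)=g(x)+\theta(1-x/s)^+$. Since $g\le f\le g+\theta$, (5) holds. We have $f^*(-s)=-\theta$, so $(s,0,-s)\in\Delta_\varepsilon(f)$. Every $(y,y^*)\in\partial_\varepsilon g$ satisfies $|yy^*|\le\varepsilon$. Hence $M\ge s-\sqrt\varepsilon\ge\theta/(2s)$, and we let $\theta\to\eta$. □

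Every infinite dimensional normed space has a biorthogonal system $(v_k,v_k^*)_{k\ge0}$ with $\|v_k\|=\|v_k^*\|=1$ (see Day [7]). Completeness is not needed: the Krein–Krasnoselskii–Milman lemma gives a unit vector $v_k\in\bigcap_{j<k}\ker v_j^*$ at distance 1 from the span of its predecessors, and the Hahn–Banach theorem gives $v_k^*$.

The following construction places steep ramps, like those in [11, Example 3.5], in infinitely many directions of a single function.

**Theorem 4.2.** *Let $X$ be infinite dimensional. There are sublinear functions $f,f_n\in\Gamma(X)$ such that $f_n\to f$ and*

$$\lim_{n\to\infty}e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))=\varepsilon\quad\text{for all }\varepsilon>0\text{ and }\rho\ge5\varepsilon.$$

**Proof.** Define

$$f(x)=\sup_{k\ge1}k\langle v_k^*-v_0^*,x\rangle^+,\qquad C_n=\{x;\ \langle v_k^*-v_0^*,x\rangle\le0\text{ for all }k>n\},$$

and let $f_n=f+I_{C_n}\ge f$. If $f(x)\le\rho$, then $x'=x+(\rho/n)v_0$ belongs to $C_n$ and $f(x')\le f(x)$. Thus $f_n\to f$.

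Let $x_n=2\varepsilon v_0+\big(2\varepsilon+\frac{\varepsilon}{n+1}\big)v_{n+1}$. Since $f(x_n)=\varepsilon$ and $f\ge0$, the triple $(x_n,\varepsilon,0)$ belongs to $\Delta_\varepsilon(f)$. Its norm is at most $5\varepsilon$.

If $\|y-x_n\|\le\varepsilon$, then $\langle v_k^*-v_0^*,y\rangle\le0$ for $1\le k\le n$, so $f_n(y)$ is $0$ or $+\infty$. The triple is therefore at distance at least $\varepsilon$ from $\Delta_\varepsilon(f_n)$. The opposite estimate is (1). □

We say that $f$ is *ε-stable on* $T\subseteq X$ if $e(A,\Delta_\varepsilon(f_n))\to0$ for every sequence $f_n\to f$ and every bounded $A\subseteq\Delta_\varepsilon(f)$ whose first coordinates lie in $T$. When $T=X$, we call $f$ *ε-stable*.

A bounded set is *limited* if every bounded weak*-null sequence in $X^*$ converges uniformly on it. The use of such sequences to construct continuous convex functions comes from Borwein, Fitzpatrick and Vanderwerff [5].

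**Theorem 4.3.** *Let $T\subseteq X$ be bounded and $\varepsilon>0$.*

(a) *Every $f\in\Gamma(X)$ is ε-stable on $T$ if and only if $T$ is totally bounded. In particular, (2) can replace (1) if and only if $X$ is finite dimensional.*

(b) *Every continuous convex $f:X\to\mathbb R$ is ε-stable on $T$ if and only if $T$ is limited.*

(c) *If $X$ is infinite dimensional, there is a continuous convex $f:X\to\mathbb R$ such that $e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(\hat f_n))\to\varepsilon$ for all large $\rho$.*

**Proof.** *Sufficiency in (a).* At each $x\in\operatorname{dom}f$ we have $\partial_\delta f(x)\neq\emptyset$ for all $\delta>0$. Corollary 2.3(b) therefore gives $d((x,f(x)),\operatorname{gph}f_n)\to0$, as does [11, Theorem 3.7]. The convergence is uniform on the totally bounded set $PA$, and Corollary 2.3(a) applies.

*Sufficiency in (b).* By Corollary 2.3(b), it is enough to bound the subgradients of $f$ at the points $x\in T$ with $|f(x)|\le\rho$. Suppose that $x_k$ are such points, $x_k^*\in\partial f(x_k)$ and $\|x_k^*\|\to\infty$. With $w_k^*=x_k^*/\|x_k^*\|$,

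$$\langle w_k^*,z\rangle\le\langle w_k^*,x_k\rangle+\frac{f(z)+\rho}{\|x_k^*\|}\qquad(z\in X).$$

Replacing $z$ by its multiples shows that $w_k^*\to0$ weak*. Taking the supremum over a ball $\sigma B$ on which $f$ is bounded shows that $\liminf\langle w_k^*,x_k\rangle\ge\sigma$. So $T$ is not limited.

*Necessity.* In both cases there are $x_k\in T$ and a bounded sequence $w_k^*$ with

$$\langle w_k^*,x_k\rangle=1,\qquad|\langle w_k^*,x_j\rangle|\le1/8\quad(j<k).$$

If $T$ is not totally bounded, choose the $x_k$ so that their distances from the spans of their predecessors have a positive lower bound, and use the Hahn–Banach theorem. If $T$ is not limited, rescale a weak*-null sequence witnessing this and pass to a subsequence. In that case $w_k^*$ is weak*-null.

By a diagonal argument we may assume that $c=\lim_k\lim_j\langle w_k^*,x_j\rangle$ exists and that $|\langle w_k^*,x_j\rangle-c|\le1/8$ for $j>k$. Put $y_k=x_{2k}$ and $y_k^*=w_{2k}^*-w_{2k+1}^*$. Then

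$$\langle y_k^*,y_k\rangle\ge7/8,\qquad|\langle y_k^*,y_j\rangle|\le1/4\quad(j\ne k).$$

Let $L=\sup\|y_k^*\|$ and $R=\sup\|y_k\|$, and define

$$f(x)=\sup_{k\ge4\varepsilon}\big(\varepsilon+k\langle y_k^*,x-y_k\rangle\big)^+.$$

On $y_k+\frac1{4L}B$ all terms except the $k$-th vanish. Hence $f\in\Gamma(X)$ and $(y_k,\varepsilon,0)\in\Delta_\varepsilon(f)$ for $k\ge4\varepsilon$. If $y_k^*$ is weak*-null, all but finitely many terms vanish on any given ball of radius $1/(4L)$, so $f$ is real-valued and continuous.

Take $n\ge8L$ and $k\ge\max\{4\varepsilon,2n^2R\}$. If $x\in K_n$ and $\|x-y_k\|\le1/(8L)$, then

$$0\le\hat f_n(x)\le f\Big(x-\frac{y_k}{nR}\Big)\le\Big(n-\frac{k}{2nR}\Big)^+=0.$$

Thus $d((y_k,\varepsilon,0),\Delta_\varepsilon(\hat f_n))\ge\min\{\varepsilon,1/(8L)\}$, and $f$ is not ε-stable on $T$.

*Proof of (c).* By the Josefson–Nissenzweig theorem [8, Chapter XII], applied to the completion of $X$, there is a weak*-null sequence of unit vectors in $X^*$. So $B$ is not limited. In the construction above, replace $(y_k,y_k^*)$ by $(ty_k,y_k^*/t)$, with $t$ so large that $1/(8L)\ge\varepsilon$ for the new value of $L$. Then use (1). □

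A change of metric on $\Gamma(X)$ cannot repair the failure.

**Corollary 4.4.** *If $X$ is infinite dimensional, there is no metric $D$ on $\Gamma(X)$ for which $D(f_n,f)\to0$ is equivalent to (2).*

**Proof.** Each $g\in\Gamma(X)$ is the Attouch–Wets limit of its Lipschitz regularizations $g_k=\inf_z\{g(z)+k\|\cdot-z\|\}$, which are real-valued for large $k$. Indeed $g_k\le g$, and an affine minorant of $g$ shows that $e_\rho(\operatorname{epi}g_k,\operatorname{epi}g)=O(1/k)$. If $D$ existed, Proposition 3.3 would give $D(g_k,g)\to0$.

Take $f_n\to f$ from Theorem 4.2. We could then choose real-valued $h_n\in\Gamma(X)$ with $D(h_n,f_n)<1/n$ and $\operatorname{haus}_n(\operatorname{epi}h_n,\operatorname{epi}f_n)<1/n$. Then $h_n\to f$, so $D(h_n,f)\to0$ by Proposition 3.3. Hence $D(f_n,f)\to0$, a contradiction. □

## 5. Walls and the critical value of ε

In this section we characterize the ε-stable functions. The obstruction is a sequence of points of the graph near which the epigraph becomes a vertical cylinder.

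**Definition 5.1.** A *wall* of $f\in\Gamma(X)$, of *radius* $r>0$, is a sequence $\{x_k\}$ such that $\{(x_k,f(x_k))\}$ is bounded and the following holds: for every $t\in\mathbb R$ and $s>0$, and all sufficiently large $k$,

$$m_s(y)\le f(x_k)-r\quad\text{whenever }\|y-x_k\|\le r\text{ and }f(y)\le t. \tag{8}$$

Its *height* is $\inf_{s>0}\limsup_k\,(f(x_k)-m_s(x_k))$. We denote by $\varepsilon_0(f)$ the infimum of the heights of all walls of $f$, with $\varepsilon_0(f)=\infty$ if there are none.

Taking $y=x_k$ in (8), we obtain, for large $k$, points $z_k$ such that

$$\|z_k-x_k\|\to0,\qquad f(z_k)\le f(x_k)-r/2. \tag{9}$$

In particular, $f$ has no wall if it is uniformly continuous on bounded subsets of its sublevel sets.

**Theorem 5.2.** *Let $f\in\Gamma(X)$ and $\varepsilon>0$. Then $f$ is ε-stable if and only if $\varepsilon\le\varepsilon_0(f)$.*

**Proof.** Let $\{x_k\}$ be a wall of radius $r$ and height less than $\varepsilon$. For some $s>0$ and all large $k$, we have $f\ge f(x_k)-\varepsilon$ on $x_k+sB$. By convexity,

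$$f(z)\ge f(x_k)-\varepsilon-(\varepsilon/s)\|z-x_k\|\qquad(z\in X).$$

So (3) gives a bounded sequence $a_k=(x_k,f(x_k),x_k^*)\in\Delta_\varepsilon(f)$. For each $n$, (8) with $t=n$ and $s=1/n$ shows that $d(a_k,\Delta_\varepsilon(\hat f_n))\ge r$ for large $k$. Thus $f$ is not ε-stable.

Conversely, suppose that $f$ is not ε-stable. By Theorem 3.2 and Corollary 2.3(a), there are $r>0$, integers $n_k\to\infty$ and a bounded sequence $(x_k,f(x_k),x_k^*)\in\Delta_\varepsilon(f)$ such that

$$d((x_k,f(x_k)),\operatorname{gph}\hat f_{n_k})>3r.$$

We may assume $x_k\in K_{n_k}$. On the convex set $K_{n_k}\cap(x_k+3rB)$, the function $\hat f_{n_k}$ is continuous and takes no value within $3r$ of $f(x_k)$. Since $\hat f_{n_k}(x_k)\le f(x_k)$, it follows that

$$m_{1/n_k}<f(x_k)-3r\quad\text{on }K_{n_k}\cap(x_k+3rB). \tag{10}$$

By continuity on segments, there is $x_k'$ with $\|x_k'-x_k\|\le1/n_k$ and $f(x_k')=f(x_k)-r$. By (10), $\{x_k'\}$ is a wall of radius $r$. Moreover,

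$$m_s(x_k')\ge f(x_k)-\varepsilon-\|x_k^*\|(s+1/n_k),$$

so its height is at most $\varepsilon-r$. □

**Theorem 5.3.**

(a) *If $f\in\Gamma(X)$ is real-valued, then $\varepsilon_0(f)$ is $0$ or $\infty$. Thus $f$ is ε-stable either for every $\varepsilon>0$ or for none.*

(b) *If $X$ is infinite dimensional, then $\varepsilon_0$ maps $\Gamma(X)$ onto $[0,\infty]$.*

**Proof.** (a) Let $\{x_k\}$ be a wall of radius $r$, and let $\eta>0$. We shall construct a wall of height at most $4\eta$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $Y$ be the ultrapower of $X$: its elements $\mathbf y$ are classes of bounded sequences $(y_k)$, with $\|\mathbf y\|=\lim_{\mathcal U}\|y_k\|$. Define

$$F(\mathbf y)=\sup_{s>0}\lim_{\mathcal U}m_s(y_k)\in(-\infty,+\infty].$$

If $\|\mathbf z-\mathbf y\|<s$, then $\lim_{\mathcal U}m_s(z_k)\ge\lim_{\mathcal U}m_{2s}(y_k)$. Hence $F$ is well defined and lower semicontinuous. It is also convex, and $F(\mathbf y)\le\lim_{\mathcal U}f(y_k)$. If $F(\mathbf y)<t$, then $\lim_{\mathcal U}d(y_k,[f\le t])=0$. Therefore

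$$F(\mathbf y)<t\ \Longrightarrow\ \mathbf y\text{ has a representative in }[f\le t]. \tag{11}$$

Let $Q=\operatorname{dom}F$ and $t_0=\lim_{\mathcal U}f(x_k)$. Let $V$ be the open ball of radius $r$ about the class $\mathbf x\in Q$ of the wall. By (8) and (11), $F\le t_0-r$ on $V\cap Q$. Lower semicontinuity then gives $V\cap\overline Q=V\cap Q$.

The point $\mathbf x$ lies on the boundary of $Q$. Indeed, for $0<\sigma<r$, (4) provides $y_k\in x_k+\sigma B$ at distance greater than $\sigma/2$ from $[f\le f(x_k)-r/2]$. Then $F(\mathbf y)\ge t_0-r/2$, so $\mathbf y\notin Q$.

Thus $\Sigma=V\cap\operatorname{bd}Q$ is a nonempty subset of $Q$, and $M=\sup_\Sigma F$ is finite. Choose $\mathbf y\in\Sigma$ with $F(\mathbf y)>M-\eta$. We claim that, for some $\sigma>0$,

$$F(\mathbf z)\le M+\eta\quad\text{whenever }\mathbf z\in Q\text{ and }\|\mathbf z-\mathbf y\|\le\sigma. \tag{12}$$

If $Q$ has empty interior, this holds because $V\cap Q=\Sigma$. Otherwise take $\mathbf a\in\operatorname{int}Q$, and let $p$ be the gauge of $Q-\mathbf a$, which is continuous. As $\mathbf z\in Q$ tends to $\mathbf y$, the number $\tau=p(\mathbf z-\mathbf a)\le1$ tends to 1. So $\mathbf a+(\mathbf z-\mathbf a)/\tau$ eventually belongs to $\Sigma$, and $F(\mathbf z)\le\tau M+(1-\tau)F(\mathbf a)$. This proves (12).

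By (11), $\mathbf y$ has a representative in $[f\le M+\eta]$. It is also a limit of points $\mathbf z\notin Q$, and for these $\lim_{\mathcal U}f(z_k)=\infty$. Since $f$ is real-valued, it is continuous on all segments, so $\lim_{\mathcal U}d(y_k,f^{-1}(M+3\eta))=0$. We may therefore choose the representative so that $f(y_k)=M+3\eta$ for all $k$.

Let $N_j$ be the set of indices $k$ such that

$$m_{1/j}\le M+2\eta\quad\text{on }[f\le j]\cap(y_k+\sigma B).$$

Then $N_j\in\mathcal U$. Otherwise, points violating this inequality would define an element of $Q$ contradicting (12).

Fix $s$ with $\lim_{\mathcal U}m_s(y_k)>M-\eta$, and pick $k_j\in N_j$ with $m_s(y_{k_j})>M-\eta$. Then $\{y_{k_j}\}$ is a wall of radius $\min\{\sigma,\eta\}$ and height at most $4\eta$.

(b) The value $0$ occurs by Theorems 4.2 and 5.2, and $\infty$ occurs for $f=0$. Since $\varepsilon_0(cf)=c\,\varepsilon_0(f)$ for $c>0$, it remains to find $f$ with $\varepsilon_0(f)=1$.

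Use the biorthogonal system of Section 4, and write $\alpha=v_0^*$ and $\beta=v_1^*$. Let $C$ be the closed convex set defined by

$$\alpha^2\le\beta,\qquad v_j^*\le1+2/j,\qquad v_i^*+v_j^*\le3/2\qquad(i,j\ge4,\ i\ne j).$$

With $0/0=0$, put

$$f=\max\Big\{\alpha^2/\beta,\ \sup_{j\ge4}j(v_j^*-1-\beta)\Big\}\ \text{ on }C,\qquad f=+\infty\ \text{ elsewhere}.$$

Then $f\in\Gamma(X)$ and $0\le f\le2$ on $C$.

For $0<r\le1/2$ and $k\ge4$, let $x_k=(1+(1+r)/k)v_k$, so that $f(x_k)=1+r$. If $y\in C$ and $\|y-x_k\|\le r$, then $f(y-(2/k)v_k)\le1$. Hence $\{x_k\}$ is a wall of radius $r$ and height at most $1+r$. This shows that $\varepsilon_0(f)\le1$.

Now let $\{x_k\}$ be any wall, of radius $r$, and take $z_k$ as in (9). For each $\delta>0$, $f$ is Lipschitz on $C\cap[\beta\ge\delta]$, because the terms with $j\ge2/\delta$ are nonpositive there. So (9) forces $\beta(x_k)\to0$, and hence $\alpha(x_k)\to0$.

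Fix $\sigma>0$ with $\sigma+\sigma^2<r$, and put

$$y_k=x_k+(\sigma-\alpha(x_k))v_0+(\sigma^2-\beta(x_k))v_1.$$

For large $k$ we have $y_k\in C\cap(x_k+rB)$. Also $m_s(y_k)\ge(\sigma-s)^2/(\sigma^2+s)$ for $s<\sigma$. Using (8) and letting $s\to0$, we get $\liminf f(x_k)\ge1+r$.

For large $k$ there is therefore an index $j_k\ge4$ with $v_{j_k}^*(x_k)>1$. All other indices $j\ge4$ have $v_j^*(x_k)<1/2$, so $f(x_k)$ equals the $j_k$-th term. By (9),

$$r/2\le f(x_k)-f(z_k)\le2j_k\|z_k-x_k\|,$$

whence $j_k\to\infty$. Finally, $f$ vanishes at $x_k-\alpha(x_k)v_0-(2/j_k)v_{j_k}$. Thus, for each $s>0$, $m_s(x_k)=0$ for large $k$, and the height of the wall is at least $1+r$. Consequently $\varepsilon_0(f)=1$. □

**Example 5.4.** On $\ell_2$ consider the classical continuous convex function $f(x)=\sum_{j\ge1}x(j)^{2j}$. The unit vectors $v_k$ form a wall of radius $1/2$. Indeed $f(v_k)=1$, and if $\|y-v_k\|\le1/2$, $f(y)\le t$, $t\ge1$ and $0<s\le1/2$, then

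$$f(y-sv_k)\le(t^{1/(2k)}-s)^{2k}+1/4\le1/2$$

for large $k$. By Theorems 5.2 and 5.3(a), $f$ is not ε-stable for any $\varepsilon>0$.

## References

[1] H. Attouch, R. Wets, Quantitative stability of variational systems: I. The epigraphical distance, Trans. Amer. Math. Soc. 328 (1991), 695–729.

[2] H. Attouch, R. Wets, Quantitative stability of variational systems: III. ε-approximate solutions, Math. Programming 61 (1993), 197–214.

[3] G. Beer, Conjugate convex functions and the epi-distance topology, Proc. Amer. Math. Soc. 108 (1990), 117–126.

[4] G. Beer, M. Théra, Attouch-Wets convergence and a differential operator for convex functions, Proc. Amer. Math. Soc. 122 (1994), 851–858.

[5] J. Borwein, S. Fitzpatrick, J. Vanderwerff, Examples of convex functions and classifications of normed spaces, J. Convex Anal. 1 (1994), 61–73.

[6] J. Borwein, J. Vanderwerff, Epigraphical and uniform convergence of convex functions, Trans. Amer. Math. Soc. 348 (1996), 1617–1631.

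[7] M. M. Day, On the basis problem in normed spaces, Proc. Amer. Math. Soc. 13 (1962), 655–658.

[8] J. Diestel, Sequences and Series in Banach Spaces, Springer, New York, 1984.

[9] J.-B. Hiriart-Urruty, Lipschitz r-continuity of the approximate subdifferential of a convex function, Math. Scand. 47 (1980), 123–134.

[10] A. Verona, M. E. Verona, Remarks on subgradients and ε-subgradients, Set-Valued Anal. 1 (1993), 261–272.

[11] A. Verona, M. E. Verona, Epiconvergence and ε-subgradients of convex functions, J. Convex Anal. 1 (1994), 87–100.
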